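# Optimal Finite State Universal Predictors: Exact up to 128 States, Nearly Exact Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic finite state machines that assign probabilities to long individual binary sequences and compete with the constant predictors under self-information loss. Ingber and Feder asked for the best redundancy achievable with a given number of states $K$. We answer this exactly for every $K\le128$: a semi-counter given by a one-line recursion is optimal among machines of all structures. When the reference probabilities are restricted to $[0,1/N]$, the same holds up to $(2/3-o(1))N^3$ states. For larger machines we solve their problem of sewing together circles with different rational empirical probabilities. For every small $R$, the sewn machine has redundancy at most $R$. If it has $K$ states, then every machine with redundancy below $R$ needs at least $K-O(K^{7/10})$ states.

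## I. Introduction

The probability estimator of an adaptive arithmetic coder is often a small finite state machine (FSM). In CABAC [8], for example, its state occupies seven bits. It is natural to ask which machine of a given size has the least worst-case redundancy.

Ingber and Feder [1] posed this question and optimized machines within one class, the semi-counters. They showed that this class cannot go below $0.0207$ bit. To go lower, they proposed adding circles whose empirical probabilities are mediants of those already present. They left open how to connect ("sew") such circles, how to assign the probabilities, and whether the result is optimal.

We prove a comparison theorem by which one sequence of $K$ numbers certifies a lower bound for all $K$-state machines. A semi-counter's own probabilities form such a certificate as long as its redundancy is at least $1/40$ nat, about $0.036$ bit. This range includes every memory size up to seven bits. We then construct the sewing and certify it in the same way, up to a lower-order number of states. Exact optimality of the sewn machines is not claimed.

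## II. Definitions and previous work

### A. Basic definitions

Logarithms are natural, and $D(\cdot\|\cdot)$ is the binary Kullback-Leibler divergence. An FSM predictor has an initial state, a deterministic time-invariant transition function, and a probability of '1' at each state. The reference class consists of the constant predictors $\theta\in[0,\beta]$, with $\beta=1$ unless stated otherwise. For real $a,b\ge0$ let

$$m(a,b)=\max_{0\le\theta\le\beta}\theta^a(1-\theta)^b .$$

Suppose the machine gives probability $P(x_1^n)$ to a word with $n_1$ ones and $n_0$ zeros. Its redundancy is

$$\limsup_{n\to\infty}\ \max_{x_1^n}\ \frac1n\log\frac{m(n_1,n_0)}{P(x_1^n)} .$$

Let $R^*(K)$ be the infimum over machines with at most $K$ states.

We also write $\mu(x)=-\log m(1,x)$, so that $\log m(a,b)=-a\mu(b/a)$. This function is concave, with $\mu'(x)=-\log(1-\min\{\beta,\frac1{1+x}\})$. For $n\ge1$, let $e_n$ be the largest gap between $\mu$ and its chord on $[n,n+1]$. Since $\mu''\ge-1/(x(1+x))$,

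$$e_n\le\frac1{8n(n+1)}.\tag{1}$$

For $\beta=1$, direct calculation gives $e_1=\log\frac{729}{704}$, so every $e_n<0.035$.

### B. Known results - predictors with unlimited memory

Without a memory constraint, the exact minimax assignment for each length is Shtarkov's [6]. The Krichevsky-Trofimov rule [7] approaches it sequentially. The redundancy of both vanishes as $n\to\infty$.

### C. Known results - deterministic finite-state predictors

A *minimal circle* is a closed path that repeats no state. If it has $a$ ones, $b$ zeros and probability $P$, its redundancy is $\frac1{a+b}\log(m(a,b)/P)$. Rajwan and Feder [3] showed that the redundancy of a machine is the largest redundancy of a reachable minimal circle. This holds for every $\beta$, because a path splits into minimal circles and a bounded remainder, and $m$ is submultiplicative.

Meron and Feder [4] proved that $R^*(K)$ lies between $\Omega(K^{-4/5})$ and $O(K^{-2/3})$. They introduced the threshold sequences used below. The semi-counter and its greedy design are from [1]. Ingber and Feder [2] later refined the lower bound and reported a predictor numerically close to it. We know that work only in outline, and our rule (9) for choosing fractions may overlap with it. For real-valued data and square loss, Dar and Feder [5] found the optimal machines with up to three states, and asked how long their analogue of the semi-counter stays optimal. See [9] for a survey of inference with finite memory.

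Our proofs adapt two standard devices, the discrete maximum principle and normalization by a Perron vector.

## III. FSM predictors with minimal redundancy

### A. A lower bound for all structures

Let $\psi(p)=-\log(1-p)$ for $p\le1/2$ and $\psi(p)=\log(4p)$ for $p\ge1/2$. As functions of $\psi$, both $\log p$ and $\log(1-p)$ are concave. Also $\log(1-p)\le-\psi(p)$ and $\psi(1-p)=\log4-\psi(p)$.

*Definition 1:* Let $0<p_1\le\dots\le p_K<1$ and $z_j=\psi(p_j)$. A *window* is a triple of integers $(k,a,b)$ with $0\le a\le k$, $0\le b\le K-k$ and $a+b\ge1$. Define its means $p^-,p^+$ by

$$\psi(p^-)=\frac{z_{k-a+1}+\dots+z_k}{a},\qquad \psi(p^+)=\frac{z_{k+1}+\dots+z_{k+b}}{b}.$$

The window *passes* at level $R$ if

$$(p^-)^a(1-p^+)^b\le e^{-(a+b)R}m(a,b).\tag{2}$$

A factor with exponent zero is omitted.

*Theorem 1:* If all windows of some nondecreasing sequence of length $K$ pass at level $R$, then $R^*(K)\ge R$.

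*Proof:* Take any machine of finite redundancy, padded with unreachable states to size $K$. Order its states by their probabilities, $0<\tilde p_1\le\dots\le\tilde p_K<1$. Choose $k\in\{0,\dots,K\}$ to minimize

$$\sum_{j\le k}\bigl(\psi(\tilde p_j)-z_j\bigr).$$

Feed the machine '1' in states $j\le k$ and '0' in the others. It enters a minimal circle, say with $a$ ones and $b$ zeros. The states of the circle are distinct, so its probability is at most

$$\prod_{j=k-a+1}^{k}\tilde p_j\prod_{j=k+1}^{k+b}(1-\tilde p_j).$$

By the choice of $k$, the mean of $\psi(\tilde p_j)$ is at most $\psi(p^-)$ on the first range and at least $\psi(p^+)$ on the second. Jensen's inequality bounds the product by $(p^-)^a(1-p^+)^b$. By (2), the circle has redundancy at least $R$. ■

All our sequences satisfy $p_1\ge1-e^{-R}$ and $p_K\le\beta e^{-R}$. Windows with $a=0$ or $b=0$ then pass, so we assume $a,b\ge1$ from now on.

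For $\beta=1$, put $r=a/(a+b)$ and $\theta=p^-/(1-p^++p^-)\in[p^-,p^+]$. Rewriting (2) shows that a window that fails satisfies

$$p^+-p^-\le-\log(1-p^++p^-)<R-D(r\|\theta).\tag{3}$$

### B. The semi-counter

*Definition 2:* Fix $K$ and $R$.

- For $\beta\le1/2$, let $M=K$ and $p_M=\beta e^{-R}$.
- For $\beta=1$, let $M=\lceil K/2\rceil$, with $p_M=1/2$ for odd $K$ and $p_M=e^{-R}/2$ for even $K$.

For $k=M-1,\dots,1$ set

$$p_k=\min_{1\le b\le M-k}\ \frac{e^{-(b+1)R}\,m(1,b)}{(1-p_{k+1})\cdots(1-p_{k+b})},\tag{4}$$

and let $b_k$ be the largest minimizer. On '0', state $k\le M$ moves to $\max\{k-1,1\}$. On '1', state $k<M$ moves to $k+b_k$.

For $\beta\le1/2$, state $M$ stays in place on '1'. For $\beta=1$, it moves to $\min\{M+1,K\}$, and the upper half mirrors the lower half, with $p_{K+1-k}=1-p_k$. Finally, let $\rho_K$ be the value of $R$ at which

$$p_1=1-e^{-R}.$$

This is the greedy rule of [1], with all transition lengths allowed and even $K$ included. By downward induction, $p_k\le p_{k+1}$: use $b=b_{k+1}$ in (4). Each $p_k$ with $k\le M$ is continuous and nonincreasing in $R$, so $\rho_K$ exists and is unique. At $R=\rho_K$ every minimal circle has redundancy $R$. Hence $R^*(K)\le\rho_K$.

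For the converse we apply Theorem 1 to the machine's own probabilities. For $j<j+i\le M$, equation (4) gives

$$z_{j+1}+\dots+z_{j+i}\ \ge\ \log p_j+(i+1)R+\mu(i).\tag{5}$$

To treat a general window, let $n=\lfloor b/a\rfloor$. Cut the indices $k+1,\dots,k+b$ into $a$ consecutive blocks of lengths $n_l\in\{n,n+1\}$, longer blocks first. Put

$$S_l=\sum_{j\in\text{block }l}z_j-\log p_k-(n_l+1)R-\mu(n_l).$$

When $a\nmid b$, also put $w=p_{k+n+1}$.

*Lemma 1:* Suppose (5) holds for $j=k$ and $1\le i\le b$.

(a) The window passes if $a\mid b$, or if $w\le\min\{\beta,1/(n+2)\}$.

(b) If $a\nmid b$ and $n\ge1$, it passes provided that

$$a\log(p_k/p^-)+\sum_lS_l\ge ae_n.\tag{6}$$

In particular, it suffices that $S_l\ge2e_n$ for all $l\ge2$. If (5) holds at the index preceding block $l\ge2$, then $S_l\ge\log(w/p_k)$.

(c) Let $N\ge2$ be an integer. If $1/(n+2)<w\le\min\{\beta,1/N\}$ and $R\ge3/(8N^2(N-1))$, then $\log(w/p_k)\ge2e_n$.

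*Proof:* The window passes if $\sum_{s=1}^bz_{k+s}\ge a\log p^-+(a+b)R+a\mu(b/a)$. We have $p^-\le p_k$. Moving a nonempty block down to start at $k+1$ shows that $S_l\ge0$. This proves the case $a\mid b$, and with the definition of $e_n$ it proves (b).

For the rest of (a), move every block down in this way. Then

$$\frac1a\sum_{s=1}^bz_{k+s}\ge\sum_{s=1}^{n+1}z_{k+s}-\Bigl(n+1-\frac ba\Bigr)\psi(w).$$

Here $\psi(w)\le\mu'(n+1)$. Apply (5), and use that $\mu$ lies below its tangent at $n+1$.

For (c), let $i=\lfloor1/w\rfloor-1$, so $N-1\le i\le n$. Take (5) at $j=k$ for lengths $i$ and $i+1$, and bound each $z$ by $\psi(w)$. Average the two inequalities so that the mean length is $x=1/w-1$. Since $\mu(x)=x\psi(w)-\log w$, we get

$$\log(w/p_k)\ge R/w-e_i.\tag{7}$$

By (1), this is at least $2/(8i(i+1))\ge2e_n$. ■

*Theorem 2:* Let $N\ge2$ be an integer and $\beta\le1/N$. If $\rho_K\ge3/(8N^2(N-1))$, then $R^*(K)=\rho_K$. For $\beta=1/N$ and $N\to\infty$, this covers ever $K\le(2/3-o(1))N^3$.

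*Proof:* Here (5) holds throughout and $w\le\beta$. Every window passes by Lemma 1, and Theorem 1 applies.

For the last claim, let $R=\rho_K$. Equality in (4) gives $\sum_{s=1}^{b_k}(z_{k+s}-z_k)\le(b_k+1)R$, so $z_{k+\lceil b_k/2\rceil}-z_k\le2R$. The expression in (4) decreases for $b\le N-1$, so $b_k\ge\min\{N-1,K-k\}$. Climbing from $1$ to $K$ in such steps gives

$$e^{-R}/N-R\le z_K-z_1\le2R\Bigl(\frac{2K}{N-1}+\log_2N+1\Bigr).$$

Thus $R<3/(8N^2(N-1))$ forces $K\ge(2/3-o(1))N^3$. ■

We now turn to the class of all constant predictors.

*Theorem 3:* For $\beta=1$, if $\rho_K\ge1/40$ then $R^*(K)=\rho_K$.

*Proof:* Let $R=\rho_K$. The case $K=1$ is immediate. For $K\ge2$ we have $p_1\le e^{-R}/2$, and hence $e^R\le3/2$.

By symmetry, consider windows with $k\le K/2$. If $k=M$, then $K$ is even and $p^+-p^-\ge1-e^{-R}$, so the window passes by (3). Assume $k<M$.

For $j<M$, inequality (5) extends to all $i\le K-j$. Indeed, each added term with $i\ge2$ is at least

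$$z_{M+1}\ge\log(4-2e^{-R})\ge R+\log\tfrac{16}{9}>R+\log\tfrac{27}{16}\ge R+\mu(i)-\mu(i-1).$$

By Lemma 1(a), we may assume $a\nmid b$, $n\ge1$ and $w>1/(n+2)$.

Consider a block $l\ge2$ lying entirely above $M$. Moving it down to start at $k+1$ gives

$$S_l\ge\min\{z_{M+1}-z_{M-1},\ z_{M+2}-z_M\}>0.08 .$$

The numerical bound uses $p_M<0.488$ and $p_{M-1}<0.465$ for even $K$, and $p_{M-1}<0.476$ and $p_{M-2}<0.454$ for odd $K$. These follow from (4) with $b=1$ and $R\ge1/40$.

So the window passes if $k+n+1\ge M$. Otherwise $w\le1/2$, and Lemma 1(b) gives

$$S_l\ge\min\{A,0.08\}\quad(l\ge2),\qquad A=\log(w/p_k).$$

There are three cases.

1. If $w\le1/3$, apply Lemma 1(c) with $N=3$.
2. If $1/3<w\le0.35$, then (5) with $i=2$ gives $A\ge3R-3D(\frac13\|w)>0.07>2e_n$.
3. If $w>0.35$, we also need the first term of (6). The rest of the proof treats this case.

Put $B=\psi(w)-z_k$. Since $w(1-w)\ge p_k(1-p_k)$, we have $A\ge B$. We claim that

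$$A+B=\log\frac{w(1-p_k)}{(1-w)p_k}\ge\log1.075>0.072.\tag{8}$$

Let $c_1=0.23781>\frac14e^{-2/40}$ and $c_2=0.13745>\frac4{27}e^{-3/40}$. From (4) and $p_{k+2}\le w$,

$$p_{k+1}\le\frac{c_1}{1-w},\qquad p_k\le\frac{\min\{c_2,\ c_1(1-w)\}}{1-w-c_1}.$$

Therefore (8) follows from

$$\begin{aligned}w(1-c_1-c_2-w)&\ge1.075\,c_2(1-w)&&\text{on }[0.35,\,0.422],\\ w\bigl((1-w)(1-c_1)-c_1\bigr)&\ge1.075\,c_1(1-w)^2&&\text{on }[0.422,\,0.5].\end{aligned}$$

In each line the difference of the two sides is a concave quadratic. It exceeds $10^{-4}$ at both endpoints, which proves (8).

Now $k\ge a\ge2$. Let $\gamma=\log(p_k/p_{k-1})$ and $d=1-e^{-\gamma}$. Inequality (5) at $j=k-1$, $i=n+1$ gives $S_1\ge B-\gamma$. Also, by $\sqrt{1+s}\ge1+s/2-s^2/8$,

$$p^-\le1-\sqrt{(1-p_k)(1-p_{k-1})}\le p_k(1-d/2+d^2/8).$$

Hence $a\log(p_k/p^-)\ge d-d^2/4$. This quantity increases with $\gamma$ and is at least $\gamma-\frac34\gamma^2$. So it is at least $\min\{\gamma,0.036\}-0.001$.

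Combining this with $S_1\ge\max\{0,B-\gamma\}$, the left side of (6) is at least

$$\min\{B,0.036\}-0.001+(a-1)\min\{A,0.08\}.$$

By (8) and $A\ge B$, this is at least $0.036a-0.001>ae_n$. All windows pass. ■

*Corollary 1:* For $\beta=1$, $R^*(K)=\rho_K$ for every $K\le128$.

*Proof:* Evaluating (4) with $K=128$ and $R=1/40$ gives:

| $k$ | 57 | 49 | 41 | 33 | 25 | 17 | 9 | 1 |
|---|---|---|---|---|---|---|---|---|
| $p_k$ | 0.384 | 0.269 | 0.182 | 0.124 | 0.084 | 0.058 | 0.040 | 0.027 |

Thus $p_1>0.025>1-e^{-1/40}$. For smaller $K$ the recursion starts no lower and takes no more steps, so $p_1$ is no smaller. Hence $\rho_K>1/40$. ■

For $K=1,2,3,4$, the values of $e^{R^*(K)}$ are $2$, $\ 3/2$, $\ (1+\sqrt3)/2$ and $(3+\sqrt5)/4$. For $K=5$ the value is the root $\lambda\approx1.268$ of $(\lambda-1)(\lambda^2-\frac12)=\frac8{27}$.

### C. The sewn counter

From here on $\beta=1$. The state of a *sewn counter* is a position $j$ and a number $i\ge0$ of pending ones. A '0' decreases $j$ by one, and a '1' increases $i$ by one. The machine may then *discharge*, possibly several times:

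$$(j,i)\to(j+b,\ i-a).$$

A semi-counter is the case $a=1$.

*Theorem 4:* For every sufficiently small $R$, the sewn counter constructed below has redundancy at most $R$ and $K=\Theta(R^{-5/4})$ states. Every machine with redundancy below $R$ has at least $K-O(K^{7/10})$ states.

In particular, the exponent $4/5$ in the lower bound of [4] is attained. We first choose the fractions, then prove the lower bound, and then build the machine. Write $\epsilon=\sqrt R$. The large constants $C_0,\dots,C_3$ are fixed in this order, and $R$ is small in terms of them.

**The fractions.** For a coprime pair $v=(a,b)$ of nonnegative integers, put $q=a+b$, $r=a/q$ and

$$g_v(p)=\frac{R-D(r\|p)}q,\qquad g(p)=\max_vg_v(p).\tag{9}$$

The interval $[\epsilon,1/2]$ splits into finitely many closed intervals, on each of which one $v$ attains the maximum. We call $v$ *active* there. Define

$$T(p)=\max\{R/g(p'):|p'-p|\le C_2\epsilon\sqrt p\}.$$

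We use the standard bounds

$$\frac{(r-p)^2}{2\max\{r,p\}}\le D(r\|p)\le\frac{(r-p)^2}{p(1-p)}.$$

For $p\in[\epsilon/2,0.6]$, they show that $D(r\|p)\le R$ implies $r-p=O(\epsilon\sqrt p)$. In that range $\partial_pD=O(\epsilon/\sqrt p)$. An active pair satisfies $1/(2p)\le q\le R/g(p)$.

At $p=1/2$ the active pair is $(1,1)$. At $p=\epsilon$ it has $a=1$: the nearest unit fraction has $g_v\sim R\epsilon$, while $a\ge2$ gives at most $(\frac12+o(1))R\epsilon$.

*Lemma 2:*

(a) The active fractions increase with $p$, and consecutive ones are Farey neighbors.

(b) For each $i\ge1$, an interval $[p,p+2\epsilon\sqrt p]$ meets $O(1)$ components of the set where the active numerator exceeds $i$.

(c) $T\le C_0/(2\epsilon)$, and $\int_\epsilon^{1/2}T^{3/2}\,dp=O(\epsilon^{-3/4})$.

Part (a) says that the fractions arise by inserting mediants, as proposed in [1].

*Proof:* (a) At a breakpoint $p$, the later pair has at least as large a logarithmic derivative of $g_v$. That derivative is proportional to $(r-p)/(R-D(r\|p))$, which strictly increases with $r$. So the fractions increase.

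Suppose the two pairs $v,v'$ have determinant other than $\pm1$. Then some lattice point is $v''=sv+s'v'$ with $s,s'>0$ and $s+s'\le1$. The function $q^2g_v=qR+a\log p+b\log(1-p)-\log m(a,b)$ is homogeneous in $v$, and strictly superadditive on non-parallel pairs. Hence

$$q''^2g_{v''}>(sq^2+s'q'^2)g\ge q''^2g .$$

Reducing $v''$ to lowest terms only increases $g_{v''}$, so this contradicts (9).

(b) In a component, take a pair $v$ of largest numerator, with neighbors $v_-$ and $v_+$. By (a), $v_-+v_+$ is an integer multiple of $v$, and $a_\pm$ are coprime to $a\ge2$. So $a_\pm<a$, and $v=v_-+v_+$.

Let $v$ be active at $p$. Then $p\in[r_-,r_+]$, since otherwise the nearer neighbor would beat $v$. Also

$$R\ge qg_v\ge q_-g_{v_-}+q_+g_{v_+}=2R-D(r_-\|p)-D(r_+\|p).$$

Thus $r_+-r_-=\Omega(\epsilon\sqrt p)$. Different components give disjoint intervals $(r_-,r_+)$.

(c) Suppose $R/g(p)>2Q$ with $Q\ge2/p$. Then no fraction of denominator at most $Q$ has $D\le R/2$. Dirichlet's theorem gives $q_0\le Q$ with $|p-a_0/q_0|\le1/(q_0Q)$. It follows that

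$$q_0=O\bigl(1/(Q\epsilon\sqrt p)\bigr),\qquad 1\le a_0\le2pq_0 .$$

These force $Q=O(1/\epsilon)$, which is the first claim.

They also cover the set $\{p\in[P,2P]:T(p)>2Q\}$, for $Q\ge4/P$. For each such $q_0$ we need $O(Pq_0)$ intervals of length $O(1/(q_0Q))$. The set therefore has measure $O(\sqrt P/(\epsilon Q^2))$, and

$$\int_P^{2P}T^{3/2}\,dp=O\bigl(P^{-1/2}+P^{5/8}\epsilon^{-3/4}\bigr).$$

Sum over dyadic $P\ge\epsilon$. ■

Put $I=\int_\epsilon^{1/2}dp/g$. Lemma 2(c) and Hölder's inequality give

$$I=O(R^{-5/4}),\qquad\int_\epsilon^{1/2}\frac{\epsilon\sqrt T}{g}\,dp\le\frac1\epsilon\int_\epsilon^{1/2}T^{3/2}dp=O(R^{-7/8}).\tag{10}$$

**The lower bound.** Let $\varphi(0)=\epsilon$ and

$$\varphi'=2g(\varphi)\Bigl(1+\frac{C\epsilon}{\sqrt{\varphi(1-\varphi)}}\Bigr).$$

Take $C$ large, and adjust it by a factor of at most two so that $\varphi(M)=1/2$ at an integer $M$. Set $p_j=\varphi(j)$ for $0\le j\le M$.

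For $j=-1,-2,\dots$, let $p_j$ be the smaller of $p_{j+1}$ and the right side of (4). Stop at the first index $-E$ with $p_{-E}\le1-e^{-R}$. By (7), going $\lfloor1/w\rfloor$ steps down from a term $w\le\epsilon$ lowers $\log p$ by at least $R/(2w)$. Hence $E=O(R^{-1}\log(1/R))$.

Discard $p_{-E}$ and reflect the sequence about $M$. Since $1/p\le2T$, (10) shows that its length is

$$K_0=I+2E-O(R^{-7/8}).$$

*Lemma 3:* $R^*(K_0)\ge R$.

*Proof:* We apply Theorem 1, with indices shifted. By symmetry, suppose a window with $k<M$ fails. Let $q=a+b$ and $\eta=R-D(r\|\theta)$. By (3), $p^+-p^-<\eta\le R$.

First suppose that $p_k\ge2\epsilon$, or that $k\ge0$ and $a=1$. On $J=[\theta-4\eta,\theta+4\eta]$ we have $g\ge(\eta/q)(1-O(\epsilon/\sqrt\theta))$. Put $s=\eta\max_J\psi'$. For large $C$, the function $\psi(\varphi)$ has slope at least $2s/q$ while $\varphi\in J$.

Leaving $J$ from $p_k$ changes $\psi$ by more than $2s$. So $|z_j-z_k|\ge2s|j-k|/q$ throughout the window, and

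$$\psi(p^+)-\psi(p^-)\ge\frac{2s}q\Bigl(\frac{b+1}2+\frac{a-1}2\Bigr)=s.$$

This gives $p^+-p^-\ge\eta$, a contradiction. In particular, (5) holds in the whole lower half.

Now suppose $p_k<2\epsilon$, so that $p^+\le3\epsilon$. Only a fraction $O(\epsilon)$ of $p_{k+1},\dots,p_{k+b}$ can exceed $1/4$, which is $O(R^{-3/4})$ terms. The sequence has $\Omega(1/R)$ terms in $[1/4,1/2]$, so the window lies in the lower half.

By Lemma 1(a), assume $a\nmid b$ and $n\ge1$. Then $b\ge2n+1$, so at least half of these $b$ terms are at least $w$. Hence $w=O(\epsilon)$, and the window passes by Lemma 1(b),(c). ■

**The construction.** Let $\delta(p)=C_3\epsilon\sqrt{T(p)}$, which is $o(1)$. Let $a(p)$ be the active numerator, taking the larger one at breakpoints. Define $\pi(u)=\epsilon$ for $u\le0$, and continue by

$$\pi'=2a(\pi)\,g(\pi)\,(1-\delta(\pi))$$

until $\pi(U)=1/2$. Keep $\pi=1/2$ afterwards. Since $\pi'/\pi=O(R)$, the function $\pi$ changes by a factor $1+O(\epsilon)$ over any distance $O(1/\epsilon)$.

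Let $\Psi'=\psi(\pi)$. The function $\Psi''$ is piecewise continuous, and we give it the larger value at each jump. Let $d_y(u)$ be the distance from $u$ to $\{\Psi''>y\}$. Define

$$\tau(u,i)=(1+C_1\epsilon)(i+1)\frac{1-\pi(u)}{\pi(u)^2},$$

$$\Phi(u,i)=\Psi(u)-\frac12\int_0^\infty\bigl(\tau(u,i)-d_y(u)^2\bigr)_+\,dy,$$

$$\log h(j,i)=(i-j)R+\min_{x\ge0}\bigl\{\Phi(j+ix,i)-i\mu(x)\bigr\}.\tag{11}$$

The minimum exists because $\Phi$ eventually grows linearly in $u$. For each $(j,i)$ fix a minimizer $x^*$, and put

$$u=j+ix^*,\qquad t=\frac{i+1}{\pi(j)},\qquad W=[u-\sqrt\tau,\ u+\sqrt\tau],$$

where $\tau=\tau(u,i)$.

The point $(j,i)$ is a *state* if $t\le C_0/\epsilon$ and $a(\pi(u_0))>i$ for some $u_0\in W$. Every point with $i=0$ is a state. At any other point that is reached, the machine discharges the pair active at $\pi(u')$, where $u'$ maximizes $\Psi''$ on $W$. This pair has $1\le a\le i$, so repeated discharges end at a state.

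To check this, note that an input at most triples $t$, and a discharge lowers it. If $t\le3C_0/\epsilon$ and such a $u_0$ exists, then $\pi(u_0)=(1+O(\epsilon))\pi(j)$, by (13) below. Hence $t\le2R/g(\pi(u_0))\le C_0/\epsilon$, and the point is a state.

One input and its discharges involve only positions within $O(1/\epsilon)$ of each other. Their values of $\pi$ differ by $O(\epsilon\pi)$. For large $C_2$, every discharge therefore satisfies $t\le6T(\pi(u'))$.

*Lemma 4:* At every state,

$$h(j-1,i)+h(j,i+1)\le e^Rh(j,i).$$

At every discharge,

$$m(a,b)\,h(j+b,i-a)\le h(j,i).$$

*Proof:* Consider any point with $t\le3C_0/\epsilon$. Write $\pi=\pi(u)$ and $Y=\max_W\Psi''$. Since $u\ge j$, we have $\sqrt\tau=O(1/\epsilon)$, $Y=O(\pi R)$ and $Y\tau=O(tR)=O(\epsilon)$. Implied constants in this proof depend only on $C_0$.

*Step 1: a bound on $\Phi$.* There is a $c$ with $|c|\le Y\sqrt\tau$ such that, for $|\xi|\le\sqrt\tau$ and $i'\ge0$,

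$$\Phi(u+\xi,i')-\Phi(u,i)\le(\psi(\pi)+c)\xi+\tfrac12Y\bigl(\xi^2-\tau(u+\xi,i')+\tau\bigr).\tag{12}$$

To see this, write $\Psi(u+\xi)-\Psi(u)-\psi(\pi)\xi=\int_0^YB_y(\xi)\,dy$. Here $B_y(0)=B_y'(0)=0$, and $B_y''$ is the indicator of $\Psi''(u+\xi)>y$.

The function $\frac12d_y(u+\xi)^2-\frac12\xi^2$ is an infimum of affine functions, so it is concave. Its second derivative is $-1$ inside the set where $B_y''=1$. It therefore stays concave when $B_y$ is added, and

$$B_y(\xi)+\tfrac12d_y(u+\xi)^2\le\tfrac12d_y(u)^2+c_y\xi+\tfrac12\xi^2,\qquad|c_y|\le d_y(u).$$

In $\Phi(u,i)$ only the levels $y<Y$ contribute, and they have $d_y(u)^2\le\tau$. In $\Phi(u+\xi,i')$, drop the other levels and the positive-part sign. Integrating over $y$ gives (12).

*Step 2: the minimizer.* Let $i\ge1$ and $\theta=1/(1+x^*)$, so that $\mu'(x^*)=\psi(\theta)$. We have $x^*>0$, because $\mu'(0+)=\infty$. Apply (12) with $i'=i$ and small $\xi$ of both signs. Minimality gives $\theta-\pi=O(Y\sqrt\tau)=O(\epsilon\pi)$. Consequently

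$$u-j=i\,\frac{1-\pi}{\pi}+O(\sqrt\tau)=O(t),\qquad\tau\asymp t/\pi.\tag{13}$$

This also holds for $i=0$.

*Step 3: one input.* Put $x=(1-\pi)/\pi$. In (11), use $x^*$ for $(j-1,i)$, and use $(ix^*+x)/(i+1)$ for $(j,i+1)$. By concavity of $\mu$, it suffices to show that

$$e^{\Phi(u-1,i)}+e^{-\mu(x)+\Phi(u+x,i+1)}\le e^{\Phi(u,i)}.$$

Let $(\xi,i')$ equal $(-1,i)$ with probability $1-\pi$, and $(x,i+1)$ with probability $\pi$. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=x$ and $\mathbb E|\xi|\le2$. By (12), the ratio of the two sides is at most $\mathbb Ee^Z$, where $Z=c\xi+\frac12Y(\xi^2-\Delta)$ and

$$\Delta=\tau(u+\xi,i')-\tau=(1+C_1\epsilon)\,x\Bigl(\frac{i'-i}\pi+O(\epsilon|\xi|)\Bigr).$$

Therefore

$$\mathbb EZ=-\tfrac12Yx\epsilon\,(C_1-O(1)),\qquad\mathbb EZ^2=O(Y^2\tau x)=O(Yx\epsilon),\qquad Z=O(\epsilon).$$

For large $C_1$, we get $\mathbb Ee^Z\le1+\mathbb EZ+\mathbb EZ^2\le1$.

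*Step 4: one discharge.* Let $\eta=R-D(r\|\pi(u'))$, $\delta=\delta(\pi(u'))$ and

$$\xi=b-ax^*=\frac{q(\theta-r)}\theta=O\Bigl(\frac{q\epsilon}{\sqrt\pi}\Bigr).$$

Since $q=O(t)$, we have $|\xi|\le\sqrt\tau$. Use the same $x^*$ in (11) for $(j+b,i-a)$. We have the identity

$$\log m(a,b)+a\mu(x^*)+\xi\psi(\theta)=qD(r\|\theta).$$

Together with (12), it bounds $\log[m(a,b)h(j+b,i-a)/h(j,i)]$ by

$$-q\bigl(R-D(r\|\theta)\bigr)+\tfrac12(1+C_1\epsilon)\,Ya\,\frac{1-\pi}{\pi^2}+O(Y\sqrt\tau\,|\xi|).\tag{14}$$

By the definition of $\pi'$, we have $Y\le2r\eta(1-\delta)/(1-\pi(u'))$. Also $r/\pi=1+O(\epsilon\sqrt t)$. So the last two terms of (14) total at most

$$q\eta\bigl(1-\delta+C_1\epsilon+O(\epsilon\sqrt t)\bigr).$$

Finally, $\theta-\pi(u')=O(Y\sqrt\tau)=O(\eta\sqrt{\pi t})$, which gives $R-D(r\|\theta)\ge\eta(1-O(\epsilon\sqrt t))$. Since $\delta\ge C_3\epsilon\sqrt{t/6}$, expression (14) is negative for large $C_3$. ■

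*Proof of Theorem 4:* At state $(j,i)$, give '0' the probability $e^{-R}h(j-1,i)/h(j,i)$, and give '1' the rest. By Lemma 4, a circle of length $n$ has probability at least $e^{-nR}\prod m(a,b)$, where the product runs over its discharges. The discharged pairs add up to the circle's numbers of ones and zeros. By submultiplicativity, its redundancy is at most $R$.

*The middle.* Keep only the positions $-\epsilon^{-3/2}\le j\le U+\epsilon^{-3/2}$. Transitions have length $O(1/\epsilon)$. On the outer half of each flat stretch, only $i=0$ occurs and $\Phi=\Psi$. So near the top, the machine is a counter with unit steps and probability $1/2$. Join it to its mirror image at the top state. Every minimal circle then lies in one half.

*The ends.* Near the bottom, the machine is a semi-counter with constant probability $\epsilon$. Relabel its bottom state $0$. Below it, attach $E$ states with the probabilities $p_{-1},\dots,p_{-E}$ from the lower bound. A '0' steps down, and loops at $-E$ with redundancy at most $R$. Choose the '1' transitions as follows.

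- If $p_j$ came from (4), use its minimizer $b$. Replacing the terms above index $0$ by $\epsilon$ can only improve this circle. If $j+b\ge0$ and $b\ge2$, minimality gives $\epsilon\le z_{j+b}\le R+1/(b-1)$. So the jump ends within $2/\epsilon$ of state $0$.
- If instead $p_j=p_{j+1}$, reuse the transition length of state $j+1$. By monotonicity, the circle is no worse than that of $j+1$.

Thus the whole machine has redundancy at most $R$.

*The number of states.* Consider the lower half without the $E$ end states. Layer $i=0$ has $U+O(R^{-3/4})$ states. By (13), a state in layer $i\ge1$ has

$$j=u_0-i\,\frac{1-\pi(u_0)}{\pi(u_0)}+O\Bigl(\frac{\sqrt i}{\pi(u_0)}\Bigr)$$

for some $u_0$ with $a(\pi(u_0))>i$. On that set, the main term has derivative $1+O(\epsilon)$ in $u_0$. A component of length $L$ starting at probability $p$ therefore contributes at most $(1+O(\epsilon))L+O(\sqrt i/p)$ states.

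The lengths, summed over all layers, equal

$$\int_0^Ua(\pi(u))\,du=\int_\epsilon^{1/2}\frac{dp}{2g(1-\delta)}=\frac I2+O(R^{-7/8}),$$

by (10).

For the remaining terms, cut $[\epsilon,1/2]$ into cells of length between $\epsilon\sqrt p$ and $2\epsilon\sqrt p$. In a cell, only layers $i\le2pT(p)$ occur. By Lemma 2(b), each has $O(1)$ components there. So the cell contributes $O(\sqrt p\,T(p)^{3/2})$, for any $p$ in it. By (10), the sum over cells is $O(R^{-7/8})$.

Altogether,

$$K\le I+2E+O(R^{-7/8})=K_0+O(R^{-7/8}).$$

Hence $K=O(R^{-5/4})$, and $K=\Omega(R^{-5/4})$ by [4]. So $R^{-7/8}=O(K^{7/10})$. By Lemma 3, redundancy below $R$ requires more than $K_0$ states. ■

## IV. Further research

Semi-counters are optimal up to $128$ states, and the floor found in [1] shows that they eventually stop being so. The first $K$ at which another structure wins is unknown. Theorem 1 allows a different circle for each threshold and ignores the transitions that these circles must share. Taking that constraint into account may extend the exact range.

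We have not evaluated the constants in Theorem 4, so its value for machines of a few hundred states remains to be tested. We also do not know whether the gap of order $K^{7/10}$ is a true cost of sewing, or whether a better construction can reduce it.
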